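\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Coded Stochastic Consensus Optimization with Edge Computing: The Exact Cost of Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning from data spread over many devices can be organized by passing a token among agents, each of which delegates its gradient computations to $K$ edge nodes. When any $S$ of these nodes may fail to answer, gradient coding recovers the mini-batch gradient, but shrinks the mini-batch from $M$ to $M/(S+1)$ samples. For smooth and strongly convex losses, Chen, Ye, Xiao, Skoglund and Poor proved that such a system converges at rate $O(1/\sqrt{k})$ in the number $k$ of iterations. Known accelerated methods improve this to $O((S+1)/(Mk))$. We determine the minimax rate, including its constant, for every placement of data on edge nodes. The optimal mean squared error is $(1+o(1))\Lambda\delta^2/(\mu^2Mk)$, where $\delta^2$ is the gradient variance, $\mu$ is the strong convexity constant and $\Lambda$ is an explicit expansion ratio of the placement. For cyclic repetition, $\Lambda=K/(K-S)$. Thus the factor $S+1$ can be removed without extra storage, computation or replies from the edge nodes, even if the stragglers change adversarially in every iteration. For fractional repetition, $\Lambda=S+1$ and the factor is unavoidable. Against stragglers that do not see its current random choices, a randomized scheduler attains the optimal order after an accelerated transient that depends on $K$ only through logarithms.
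\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensors}, vehicles and mobile devices produce more data than can be moved to one site. Models are therefore trained near the data, by agents that communicate with their neighbors and hand the heavy computation to nearby edge computing nodes (ECNs). With $N$ agents, the training problem is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d}~f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x;\xi),
\end{equation}
where $\mathcal D_i$ describes the private data of agent $i$. Two costs matter in such a system: the messages exchanged between agents, and the work lost to stragglers, that is, to ECNs that answer late or not at all.

Incremental methods keep the first cost low by activating one agent and one link at a time \cite{walkman,ye,hendrikx,even}. To address both costs, Chen \emph{et al.} \cite{chen} combined a stochastic incremental alternating direction method of multipliers (ADMM) with gradient coding. In their algorithm, csI-ADMM, a token travels along a Hamiltonian cycle. The $K$ ECNs of the active agent evaluate $M$ sample gradients in total, and the agent waits for $K-S$ replies. Their main result \cite[Theorem~2 and Corollary~2]{chen} assumes $L$-smooth and $\mu$-strongly convex losses, bounded gradients, a bounded domain and gradient variance $\delta^2$. It bounds an averaged objective gap and consensus residual after $k$ iterations by
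\begin{equation}\label{eq:source}
\frac{1}{\sqrt k}\Big(\text{const}+\frac{(S+1)\,\delta^2}{M}\Big).
\end{equation}
The factor $S+1$ expresses their trade-off between mini-batch size and straggler tolerance.

The exponent in \eqref{eq:source} can be improved by known means. Rates of order $1/k$ hold for incremental aggregated gradients on streaming data \cite{siag}, and accelerated stochastic methods have the optimal order in both the noise and the condition number $\kappa=L/\mu$ \cite{gl1,gl2,masg}. See also \cite{rgem} for randomly activated agents. Suppose that the token collects one coded gradient from every agent in each cycle and feeds their average to the method of \cite[Corollary~3.9]{masg}. From an initial distance $R$, mean squared error $\epsilon$ is then reached in
\begin{equation}\label{eq:known}
O\Big(N\sqrt\kappa\,\ln\frac{e\kappa R^2}{\epsilon}+\frac{(S+1)\,\delta^2}{\mu^2M\epsilon}\Big)
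\end{equation}
iterations. This is the best guarantee that we know for $S$ arbitrary stragglers per iteration, and we take it as our benchmark.

The factor $S+1$ is harder to remove. It is necessary if a prescribed sum of gradients must be recovered in one round \cite{tandon}. Approximate gradient codes \cite{raviv,bitar,munim,song} avoid it by accepting an error in the gradient, and then rely on a probabilistic straggler model for convergence to the exact solution. The protocols in \cite{amiri,partial} use the partial work of slow nodes, which process their data in a preassigned order. Two lines of work are closest to ours. Sequential gradient coding \cite{sequential} repeats failed tasks in later rounds, but its savings rely on limits on how long a node may straggle. Elastic computing with uncoded storage \cite{elastic} balances the load over the available machines, but needs them to be announced beforehand, and uses $(S+1)$-fold computation against unannounced stragglers. In the model of \cite{chen}, stragglers are unannounced, may persist forever and may also move at any time.

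In this paper we find the exact cost of such stragglers. Our contributions are the following.
\begin{itemize}
\item We associate with each data placement a ratio $\Lambda$ and prove that the minimax number of iterations is
\[
(1+o(1))\,\frac{\Lambda\,\delta^2}{\mu^2M\epsilon}\qquad(\epsilon\to0).
\]
The upper bound holds against stragglers that know everything. The lower bound holds for all algorithms, even when the stragglers are fixed and known. Bounded gradients, a bounded domain and a Hamiltonian cycle are not needed.
\item We prove a non-asymptotic bound in which $S+1$ in \eqref{eq:known} is replaced by $\Lambda$, at the additive cost $O(N\sqrt\kappa\ln^2(4NK))$. Here the stragglers may adapt to everything except the random choices of the current iteration.
\item We show that the two placements used in \cite{chen} differ sharply. Cyclic repetition has $\Lambda=K/(K-S)$, the least value that any amount of storage allows. The resulting gain over \eqref{eq:known} is $(S+1)(K-S)/K$, which exceeds $K/4$ when half of the ECNs straggle. Fractional repetition has $\Lambda=S+1$.
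\end{itemize}
The outer iteration of our method is an accelerated gradient step of a known type rather than an ADMM step. What is new is the scheduling of the ECNs and the resulting characterization of the rate.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:analysis} states the results, which Section~\ref{sec:num} evaluates on examples. Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\subsection*{Notation}
We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $|A|$ for the size of a set, and $u_+=\max\{u,0\}$. Matrix parameters are treated as vectors. The minimizer of \eqref{eq:problem} is $x^*$. The letter $C$ denotes absolute constants, not always the same.

\section{System Model and Problem Formulation}\label{sec:model}
We use the architecture of \cite{chen}. The agents form a connected graph, and a token repeats a fixed closed walk, called a \emph{cycle}. The cycle has length $N_c$ and visits agent $i$ exactly $\nu_i\ge1$ times. A Hamiltonian cycle has $N_c=N$ and $\nu_i=1$, and a tour of a spanning tree has $N_c\le2N$. An \emph{iteration} consists of one visit and one hop of the token. It costs one unit of communication.

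Each agent has $K$ ECNs, numbered $1,\dots,K$. Its data are divided into finitely many partitions $a$ with weights $w_a>0$ that sum to one, so that $\mathcal D_i=\sum_a w_a\mathcal D_{i,a}$. Different partitions may have different distributions. Partition $a$ is stored on a set $H_a$ of ECNs. The weights and the sets $H_a$ form the \emph{placement}, which may depend on the agent. Samples are addressed by an index, so all ECNs that store a partition can evaluate the same sample, as gradient coding also requires. Such evaluations are the only access to the data.

During a visit, the agent sends a point and instructions to its ECNs. Each ECN evaluates at most $b=M/K$ sample gradients from its partitions, where $b$ is an integer, and returns one vector in $\mathbb{R}^d$. The agent proceeds after $K-S$ replies, where $0\le S<K$. The other $S$ ECNs are the stragglers of this visit, and their work is lost. We distinguish two cases.
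\begin{itemize}
\item \emph{Arbitrary} stragglers may depend on everything, including all samples and the current instructions.
\item \emph{Blind} stragglers may depend on all samples and on the entire past, but not on the coins that the scheduler tosses for the current visit.
\end{itemize}

For a set $A$ of partitions, let $w(A)=\sum_{a\in A}w_a$ and $H(A)=\bigcup_{a\in A}H_a$. If every $H_a$ has more than $S$ elements, define the ratios of agent $i$ and of the network by
\begin{equation}\label{eq:Lambda}
\Lambda_i=K\max_{A\ne\emptyset}\frac{w(A)}{|H(A)|-S},\qquad
\Lambda=\frac{N_c}{N^2}\sum_{i=1}^N\frac{\Lambda_i}{\nu_i}.
\end{equation}
On a Hamiltonian cycle, $\Lambda$ is the mean of the $\Lambda_i$. The definition has the form of Hall's condition for load balancing. If all stragglers lie in $H(A)$, then $|H(A)|-S$ ECNs must do the fraction $w(A)$ of the work. We will show that this static bottleneck is asymptotically the only one.

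Our goal is to reach $\E\norm{z-x^*}^2\le\epsilon$ in as few iterations as possible, given a bound $R\ge\norm{x^*}$.

\section{Proposed Stochastic Token Algorithms}\label{sec:alg}
In csI-ADMM, each visit completes one mini-batch. We let a mini-batch extend over several visits. Most samples can then be assigned without redundancy and reassigned when they are lost. Coding is needed only for the last few.

\subsection{Edge Computing with Growing Mini-Batches}
A \emph{batch of size} $B>0$ at agent $i$ consists of $n_a=\lceil Bw_a\rceil$ fresh independent samples $\xi_{a,1},\dots,\xi_{a,n_a}$ from each partition $a$. Its gradient at $x$ is
\begin{equation}\label{eq:batch}
\mathcal G_i(x)=\sum_a\frac{w_a}{n_a}\sum_{s=1}^{n_a}\nabla F_i(x;\xi_{a,s}).
\end{equation}
For a target $\epsilon\in(0,R^2]$ and a parameter $\eta\in(0,1]$, set
\begin{equation}\label{eq:param}
\begin{aligned}
&m=\big\lceil4\sqrt{\kappa/\eta}\,\big\rceil,\quad n=m+1,\quad Q=\Big\lceil n\ln\frac{\kappa R^2}{\epsilon}\Big\rceil,\\
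&k_\epsilon=\frac{\Lambda\delta^2}{\mu^2M\epsilon},\qquad
T_t=\frac{(1+\eta)k_\epsilon}{nN_c}\Big(\frac mn\Big)^{Q-t}.
\end{aligned}
\end{equation}
Algorithm~\ref{alg:outer} is a version of accelerated stochastic approximation \cite{gl1} with geometrically growing batches, as in \cite{fs,rgem}. The first agent of the cycle keeps $z^t$ and $\bar x^t$. The token carries the query point, a partial sum, the step number and a count of the agents that have finished.

\begin{algorithm}[t]
\caption{Token method with growing mini-batches}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{initialize} $z^0=\bar x^0=0$ and $\tau=2/n$;
\FOR{$t=1,\dots,Q$}
\STATE \textbf{set} $x^t=(1-\tau)\bar x^{t-1}+\tau z^{t-1}$;
\STATE \textbf{circulate} the token for whole cycles, until every agent $i$ has added to it the gradient $\mathcal G_i(x^t)$ of a batch of size $\nu_iT_tM/\Lambda_i$;
\STATE \textbf{set} $\mathcal G^t=\frac1N\sum_i\mathcal G_i(x^t)$;
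\STATE \textbf{update} $z^t=(mz^{t-1}+x^t-\mathcal G^t/\mu)/n$;
\STATE \textbf{update} $\bar x^t=(1-\tau)\bar x^{t-1}+\tau z^t$;
\ENDFOR
\STATE \textbf{output} $z=z^Q$ and $\bar x=\bar x^Q$.
\end{algorithmic}
\end{algorithm}

\subsection{Coding and Scheduling Schemes}
We now describe how an agent obtains \eqref{eq:batch} for a batch of size $B=TM/\Lambda_i$. Call each sample of the batch a \emph{task}. A task $\xi$ from partition $a$ has holders $H_\xi=H_a$ and a coefficient $c_\xi$, initially $w_a/n_a$. It is \emph{open} while $c_\xi\ne0$. The agent keeps a vector $G$, initially zero, and maintains
\begin{equation}\label{eq:invariant}
G+\sum_\xi c_\xi\nabla F_i(x;\xi)=\mathcal G_i(x).
\end{equation}
When no task is open, $G$ equals $\mathcal G_i(x)$, whatever the stragglers did. There are two kinds of visits.

\subsubsection{Coded visits}
Let $J$ be a set of open tasks of which each ECN holds at most $b$. We use the polynomial gradient code of \cite{halbawi,hetero}. With $\psi_\xi(y)=\prod_{j\notin H_\xi}(1-y/j)$, ECN $j$ returns the value at $y=j$ of
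\[
\sum_{\xi\in J}\psi_\xi(y)\,c_\xi\nabla F_i(x;\xi).
\]
This value involves only tasks that $j$ holds. The polynomial has degree less than $K-S$, so any $K-S$ replies determine its value at $y=0$. The agent adds that value to $G$ and sets $c_\xi=0$ on $J$. In particular, one coded visit closes any $b$ tasks.

\subsubsection{Plain visits}
Each ECN is given at most $b$ open tasks that it holds, and returns the sum of $c_\xi\nabla F_i(x;\xi)$ over them. The agent keeps some of the replies and adds them to $G$. If $\xi$ occurs in $u$ kept replies, then $c_\xi$ is multiplied by $1-u$. This preserves \eqref{eq:invariant}. A task closes precisely when it occurs in one kept reply.

\subsubsection{Levels}
Given a width $W\ge1$, put $\xi_{a,s}$ in \emph{level} $l$ if
\[
\lceil(l-1)WMw_a/\Lambda_i\rceil<s\le\lceil lWMw_a/\Lambda_i\rceil .
\]
The levels are $1,\dots,\bar l$, where $\bar l=\lceil T/W\rceil$. In the \emph{greedy assignment} to a set of ECNs, these ECNs take turns. Each takes $b$ tasks of lowest level among the open tasks that it holds and that are not yet taken, or all of them if there are fewer than $b$. All replies that arrive are kept.

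\subsubsection{Deterministic scheduler}
Take $W=K/\eta$. While more than $(\bar l+1)M$ tasks are open, use the greedy assignment to all ECNs. Then close the remaining tasks by coded visits, $b$ at a time. Serving the most delayed work first is a classical idea in queueing \cite{tassiulas}, and reassigning tasks after failures is the subject of the Do-All problem \cite{doall}.

\subsubsection{Randomized scheduler}
The deterministic scheduler needs large batches, because stragglers can block a task for as long as only one ECN works on it. To shorten this delay we replicate tasks at random. The difficulty is that the number of answering holders is unknown, while replies can be used only as a whole. We therefore guess the straggler set, and thin the replies after seeing how wrong the guess was. Isolating one sender by random thinning is familiar from radio networks \cite{bgi}, and our potential is of the multiplicative weights type \cite{ahk}.

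Take $W=1$ and give a task of level $l$ the weight $2^{-l}$. Before each visit, let $\Pi$ be the total weight of the open tasks, and let $\pi$ be the probability distribution on them that is proportional to weight. Compute the following quantities.
\begin{itemize}
\item The guess $\mathcal S_0$ consists of $S$ ECNs with the largest values of $\omega_j=\pi\{\xi:j\in H_\xi\}$. Put $h^0_\xi=|H_\xi\setminus\mathcal S_0|\ge1$.
\item Let $l^*$ be the least level such that the open tasks of level at most $l^*$ have $\pi$-mass at least $7/8$. Call these tasks \emph{urgent}, and put $g_1=2^{l^*}\Pi/b$.
\item Let $g_2$ be the least integer such that the urgent tasks with $h^0_\xi>g_2$ have $\pi$-mass at most $1/8$. Then $g_2\ge1$. Put $g=\max\{g_1,g_2\}$ and
\begin{equation}\label{eq:p}
p_\xi=\frac1{4\max\{g,h^0_\xi\}}\quad\text{for urgent }\xi.
\end{equation}
\end{itemize}
The visit is given in Algorithm~\ref{alg:rand}. There are at most $2^{l^*}\Pi=bg_1$ urgent tasks, so $\sum_\xi p_\xi\le b/4$. To draw its set, an ECN can lay intervals of lengths $p_\xi$ end to end in $[0,b)$ and select those that meet $U+\mathbb Z$, with $U$ uniform on $[0,1)$.

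\begin{algorithm}[t]
\caption{One visit of the randomized scheduler}\label{alg:rand}
\begin{algorithmic}[1]
\IF{at most $b$ tasks are open}
\STATE \textbf{close} them by a coded visit;
\ELSIF{a fair coin shows heads}
\STATE \textbf{use} the greedy assignment to the ECNs outside $\mathcal S_0$;
\ELSE
\STATE \textbf{give} each ECN, independently, a random set of at most $b$ of its urgent tasks that contains each such task $\xi$ with probability $p_\xi$;
\STATE \textbf{observe} the straggler set $\mathcal S$ and put $r=|\mathcal S\setminus\mathcal S_0|$;
\STATE \textbf{keep} each reply independently with probability $g/\max\{g,r\}$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Algorithm Analyses}\label{sec:analysis}
We first bound the time needed for one batch, and deduce the convergence rate. A converse follows. We then turn to the communication cost and to the role of the placement.

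\subsection{Convergence Analysis}
\begin{assumption}[Placement]\label{as:place}
Every partition is stored on at least $S+1$ ECNs, and every ECN stores at most $b$ partitions.
\end{assumption}
Both conditions hold for csI-ADMM, where an ECN evaluates samples from each of its $S+1$ partitions in every visit. Without the first, a partition could stay hidden forever.

\begin{assumption}[Smoothness and strong convexity]\label{as:smooth}
Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\norm{x^*}\le R$.
\end{assumption}

\begin{assumption}[Unbiased gradients with bounded variance]\label{as:noise}
There is $\delta>0$ such that, for all $i$ and $x$, a sample $\xi\sim\mathcal D_i$ satisfies $\E\nabla F_i(x;\xi)=\nabla f_i(x)$ and
\[
\E\norm{\nabla F_i(x;\xi)-\nabla f_i(x)}^2\le\delta^2 .
\]
\end{assumption}

The first theorem says that an agent can process $M/\Lambda_i$ samples per visit in the long run, and no more.

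\begin{theorem}[Time for one batch]\label{th:batch}
Under Assumption~\ref{as:place}, consider a batch of size $B=TM/\Lambda_i$ at agent $i$, where $T>0$.
\begin{enumerate}
\item For some fixed straggler set, every scheme needs at least $T$ visits before each task has been evaluated by an answering ECN.
\item Against arbitrary stragglers, coded visits alone finish within $\lceil B/b\rceil+1$ visits.
\item Against arbitrary stragglers, the deterministic scheduler finishes within $(1+4\eta)T+CK\eta^{-2}\ln(2K/\eta)$ visits.
\item Against blind stragglers, and for every integer $s\ge0$, the randomized scheduler needs more than $s+1$ visits with probability at most $4Ke^{T-cs}$, where $c=1/6144$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:batch}.
\end{IEEEproof}

\begin{theorem}[Convergence rate]\label{th:rate}
Let Assumptions~\ref{as:place}--\ref{as:noise} hold, let $0<\epsilon\le R^2$, and put
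\[
k_\epsilon=\frac{\Lambda\delta^2}{\mu^2M\epsilon},\qquad k_0=N_c\sqrt\kappa\,\ln\frac{e\kappa R^2}{\epsilon}.
\]
In each of the following cases, Algorithm~\ref{alg:outer} uses at most $k$ iterations and returns points with
\begin{equation}\label{eq:accuracy}
\E\norm{z-x^*}^2\le\epsilon,\qquad\E f(\bar x)-f(x^*)\le3\mu\epsilon .
\end{equation}
\begin{enumerate}
\item The stragglers are arbitrary, the deterministic scheduler is used with any $\eta\in(0,1]$, and
\begin{equation}\label{eq:sharp}
k=(1+9\eta)\,k_\epsilon+C\eta^{-3}K\ln(2K)\,k_0 .
\end{equation}
\item The stragglers are blind and
\begin{equation}\label{eq:order}
k=C\big(k_\epsilon+k_0+N_c\sqrt\kappa\,\ln^2(4NK)\big).
\end{equation}
Here the algorithm is run with $\eta=1$ and target $\epsilon/2$. It uses coded visits alone in steps with $T_t\le1/K$ and the randomized scheduler in the others. It returns zero if it has not finished after $k$ iterations.
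\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

\begin{theorem}[Converse]\label{th:lower}
Fix a cycle and placements that satisfy Assumption~\ref{as:place}, and let $R\ge\delta/\mu$. There are fixed straggler sets with the following property. For every $k\ge1$ and every, possibly randomized, algorithm that outputs $\hat x$ after $k$ iterations, some least squares problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise} has
\begin{equation}\label{eq:lower}
\E\norm{\hat x-x^*}^2\ge\frac{\Lambda\,\delta^2}{\mu^2M\,(\sqrt k+2\sqrt{N_c})^2}.
\end{equation}
This remains true if the straggler sets are known and the answering ECNs reveal every sample they evaluate to all agents.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
Statement 4) of Theorem~\ref{th:batch} gives $O(T+\ln(2K))$ visits in expectation. No such bound holds against arbitrary stragglers. Take $b=1$, $K=q^2$, $S=K-q$ and one partition stored everywhere. A batch with $T=1$ has $q$ tasks. In each visit, some $q$ ECNs evaluate at most one of these tasks between them, and the stragglers can be all the others. Hence $\sqrt K$ visits are needed.
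\end{remark}

\subsection{Communication Analysis}
Let $k^*(\epsilon)$ be the least number of iterations, or units of communication, with which some algorithm guarantees $\E\norm{\hat x-x^*}^2\le\epsilon$ on all problems satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}.

\begin{corollary}[Communication cost]\label{cor:comm}
Let Assumption~\ref{as:place} hold and $R\ge\delta/\mu$. Whether the stragglers are fixed, blind or arbitrary,
\begin{equation}\label{eq:minimax}
k^*(\epsilon)=(1+o(1))\frac{\Lambda\delta^2}{\mu^2M\epsilon}\qquad(\epsilon\to0).
\end{equation}
The least communication cost of an expected objective gap $\upsilon$ is $\Theta(\Lambda\delta^2/(\mu M\upsilon))$ as $\upsilon\to0$, with absolute implied constants.
\end{corollary}
\begin{IEEEproof}
Since $k_0=o(k_\epsilon)$, \eqref{eq:sharp} gives $\limsup k^*/k_\epsilon\le1+9\eta$ for every $\eta\in(0,1]$. By \eqref{eq:lower}, $\sqrt{k^*}\ge\sqrt{k_\epsilon}-2\sqrt{N_c}$. For the objective gap, take $\epsilon=\upsilon/(3\mu)$ in \eqref{eq:accuracy}. Conversely, a gap $\upsilon$ implies mean squared error at most $2\upsilon/\mu$, by strong convexity.
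\end{IEEEproof}

One more cycle hands $\bar x$ to all agents, after which the consensus residual is zero. The corresponding cost in \cite[Corollary~1]{chen} is $O(1/\upsilon^2)$.

\subsection{The Impact of Straggling Nodes}
Two placements from \cite{tandon} are used in \cite{chen}. In \emph{cyclic repetition} there are $K$ equal partitions, and $H_a=\{a,\dots,a+S\}$ modulo $K$. In \emph{fractional repetition}, $S+1$ divides $K$, the ECNs form groups of size $S+1$, and each group stores its own equal share of the data. In both, every ECN stores the fraction $(S+1)/K$ of the data. By Assumption~\ref{as:place}, the average fraction cannot be smaller.

\begin{corollary}[Cost of stragglers]\label{cor:place}
Under Assumption~\ref{as:place}, the following hold.
\begin{enumerate}
\item Every placement has $\Lambda_i\ge K/(K-S)$, with equality for cyclic repetition.
\item If each ECN stores at most the fraction $(S+1)/K$ of the data, then $\Lambda_i\le S+1$, with equality for fractional repetition.
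\end{enumerate}
Thus, on a Hamiltonian cycle, the effective mini-batch size $M/\Lambda$ in \eqref{eq:minimax} is $M(K-S)/K$ for cyclic repetition and $M/(S+1)$ for fractional repetition.
\end{corollary}
\begin{IEEEproof}
Taking all partitions in \eqref{eq:Lambda} gives $\Lambda_i\ge K/(K-S)$. A nonempty proper subset of $\mathbb Z_K$ grows when it is joined with its shift by one. For cyclic repetition this gives $|H(A)|\ge\min\{K,|A|+S\}$. Since $Kw(A)=|A|\le K$, the ratio in \eqref{eq:Lambda} is at most $K/(K-S)$.

For 2), delete any $S$ ECNs from $H(A)$. The remaining ones still store every partition of $A$, so $w(A)\le(|H(A)|-S)(S+1)/K$. Equality holds for the share of one group in fractional repetition.
\end{IEEEproof}

With cyclic repetition, the system therefore performs asymptotically as well as $K-S$ reliable ECNs that each store all the data.

\begin{remark}[Shuffled and finite data]
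Theorem~\ref{th:lower} treats partitions as distributions with worst-case content. If all partitions have the same distribution, its proof with $A_i$ equal to the set of all partitions still gives \eqref{eq:lower} with $K/(K-S)$ in place of each $\Lambda_i$. So shuffling cannot improve on cyclic repetition in this sampling model.

For a fixed finite dataset, with $w_a$ proportional to the size of partition $a$, the whole dataset can serve as the batch once $B\ge|\mathcal D_i|$. Each step of Algorithm~\ref{alg:outer} then takes a bounded number of cycles, and convergence becomes linear. Theorem~\ref{th:batch} applies to this batch too. As the dataset grows, one pass over it takes $(1+o(1))\Lambda_i|\mathcal D_i|/M$ visits, and this is necessary however the data are shuffled. Gradient coding takes $(S+1)|\mathcal D_i|/M$ visits.
\end{remark}

\section{Numerical Examples}\label{sec:num}
Table~\ref{tab} lists the factor by which stragglers multiply the leading term of the communication cost. The entries are computed from Corollary~\ref{cor:place}; we report no simulations. The first row is the three-node example in \cite[Fig.~2]{chen}. The factor of gradient coding grows with the number of stragglers, whereas the optimal factor for cyclic repetition depends only on their proportion.

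\begin{table}[t]
\caption{Slowdown caused by $S$ stragglers among $K$ ECNs}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$K$ & $S$ & Gradient coding & Optimal, fractional & Optimal, cyclic\\
\hline
3 & 1 & 2 & -- & 1.50\\
12 & 2 & 3 & 3 & 1.20\\
12 & 5 & 6 & 6 & 1.71\\
100 & 9 & 10 & 10 & 1.10\\
100 & 49 & 50 & 50 & 1.96\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
We have determined the minimax convergence rate of stochastic consensus optimization with a token and straggling edge nodes. The cost of stragglers is the expansion ratio $\Lambda$ of the placement, and cyclic repetition reduces it to the work that the stragglers actually lose. The leading term is exact. We have not shown that the additive terms in \eqref{eq:sharp} and \eqref{eq:order} are optimal, and the constant in \eqref{eq:order} is large. The algorithms also assume known problem parameters and exact real arithmetic. It remains open whether one scheduler can combine the leading constant of \eqref{eq:sharp} with an overhead polylogarithmic in $K$.

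\appendices
\section{Proof of Theorem~\ref{th:batch}}\label{app:batch}
For statement 1), let $A$ attain the maximum in \eqref{eq:Lambda}, and fix $S$ stragglers in $H(A)$. The batch has at least $Bw(A)=Tb(|H(A)|-S)$ tasks from $A$. The answering ECNs evaluate at most $b(|H(A)|-S)$ of them per visit.

For statement 2), one coded visit closes one task of every partition, by Assumption~\ref{as:place}. At most $\sum_a(n_a-1)\le B$ tasks remain, and they are closed $b$ at a time.

The other two statements use a property of levels. Let $J$ be a nonempty set of tasks in one level, let $A$ be the set of their partitions, and write $H(J)=H(A)$. After any $S$ ECNs are deleted from $H(A)$, the others still store all of $A$. Hence $|A|\le b(|H(A)|-S)$. A level contains at most $WMw_a/\Lambda_i+1$ tasks of partition $a$, so \eqref{eq:Lambda} gives
\begin{equation}\label{eq:hall}
|J|\le\frac{WMw(A)}{\Lambda_i}+|A|\le(W+1)\,b\,(|H(J)|-S).
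\end{equation}
In particular, a level has at most $(W+1)M$ tasks. We also use the following fact, which is immediate from the definition of the greedy assignment.
\begin{quote}
(G) If an open task of level $l$ is not taken, then each participating ECN that holds it has taken $b$ tasks of level at most $l$.
\end{quote}

\subsection{The Deterministic Scheduler}
Let $q_l$ be the number of open tasks of level at most $l$ before a greedy visit, and put $u_l=q_l-lM$, so that $u_0=0$. Let $J$ be the set of open tasks of level $l$ that are not taken. At most $M$ tasks are taken in all, so
\[
|J|\ge q_l-q_{l-1}-M=u_l-u_{l-1}.
\]
If $J$ is nonempty, at least $|H(J)|-S$ of its holders answer, and their assignments are disjoint. By (G) and \eqref{eq:hall}, they close at least $|J|/(W+1)$ tasks of level at most $l$. This count is trivially valid for empty $J$ too. The value of $u_l$ after the visit therefore satisfies
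\begin{equation}\label{eq:urec}
u_l'\le\frac{Wu_l+u_{l-1}}{W+1}.
\end{equation}
Initially $u_l\le lWM\le\eta^{-1}WMe^{\eta l}$. Induction with \eqref{eq:urec} shows that after $s$ greedy visits
\[
u_l\le\frac{WM}{\eta}\,e^{\eta l}\Big(1-\frac{1-e^{-\eta}}{W+1}\Big)^s .
\]
We have $1-e^{-\eta}\ge\eta/(1+\eta)$. Also $W+1\le(1+\eta)W$, because $W=K/\eta$. Hence $u_{\bar l}\le M$, which is the stopping condition of the greedy phase, after at most
\[
\Big\lceil(1+\eta)^2W\Big(\bar l+\frac1\eta\ln\frac W\eta\Big)\Big\rceil
\]
visits. The coded phase adds at most $(\bar l+1)K$ visits. Since $\bar l\le T/W+1$, the total is at most
\[
\big((1+\eta)^2+\eta\big)T+\frac{4K}{\eta}\Big(1+\frac1\eta\ln\frac K{\eta^2}\Big)+2K+1 .
\]
This proves statement 3).

\subsection{The Randomized Scheduler}
\begin{lemma}\label{lem:drop}
Suppose that more than $b$ tasks are open, and fix any set $\mathcal S$ of $S$ stragglers. Then the tasks closed by Algorithm~\ref{alg:rand} have expected $\pi$-mass at least $c=1/6144$.
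\end{lemma}
\begin{IEEEproof}
It suffices to show that one of the two outcomes of the coin closes expected mass at least $2c=1/3072$. Put $X=\mathcal S_0\setminus\mathcal S$ and $Y=\mathcal S\setminus\mathcal S_0$, so that $|X|=|Y|=r$. Let $h_\xi=|H_\xi\setminus\mathcal S|$ be the number of answering holders of $\xi$. Then $|h_\xi-h_\xi^0|\le r$.

On tails, each answering holder of an urgent task $\xi$ contributes a kept reply containing $\xi$ with probability
\[
\tilde p_\xi=\frac{g\,p_\xi}{\max\{g,r\}},
\]
independently of the other holders. By \eqref{eq:p}, $h_\xi^0\tilde p_\xi\le1/4$ and $r\tilde p_\xi\le1/4$. Thus $h_\xi\tilde p_\xi\le1/2$, and $\xi$ closes with probability
\begin{equation}\label{eq:isolate}
h_\xi\tilde p_\xi(1-\tilde p_\xi)^{h_\xi-1}\ge\tfrac12h_\xi\tilde p_\xi .
\end{equation}
We distinguish three cases, which cover all values of $r$.

\emph{Case 1: $r\le g_1/96$.} Consider heads. Let $o_l$ be the number of open tasks of level $l$, with $o_l=0$ for $l>\bar l$. Let $\alpha_l$ be the number of tasks of level at most $l$ that are taken, and let $J$ be the set of open tasks of level $l$ that are not. If $J\ne\emptyset$, then (G) and \eqref{eq:hall} with $W=1$ give
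\[
\alpha_l\ge b\,|H(J)\setminus\mathcal S_0|\ge|J|/2 .
\]
In every case, $o_l\le|J|+\alpha_l\le3\alpha_l$. Only the $r$ ECNs in $Y$ both participate and straggle. Hence at least $o_l/3-br$ tasks of level at most $l$ close.

A task of level $l'$ has weight $\sum_{l\ge l'}2^{-l-1}$. The closed weight is therefore the sum over $l\ge1$ of $2^{-l-1}$ times the number of closed tasks of level at most $l$. Keeping only $l\ge l^*$, we find that the closed mass is at least
\[
\frac1\Pi\sum_{l\ge l^*}2^{-l-1}\Big(\frac{o_l}3-br\Big)
=\frac{\pi\{\text{level}\ge l^*\}}6-\frac r{g_1}.
\]
By minimality of $l^*$, the mass in the numerator exceeds $1/8$. So the closed mass is at least $1/48-1/96=1/96$.

\emph{Case 2: $r\ge g/96$.} Consider tails. All ECNs in $X$ answer, so $h_\xi\ge|H_\xi\cap X|$. Since $|H_\xi|>S$, we also have
\[
h_\xi=|H_\xi|-S+|\mathcal S\setminus H_\xi|\ge|Y\setminus H_\xi| .
\]
Both lower bounds are at most $r$. Adding them and averaging over $\pi$ gives
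\begin{equation}\label{eq:exchange}
2\sum_\xi\pi_\xi\min\{h_\xi,r\}\ge\sum_{j\in X}\omega_j+r-\sum_{j\in Y}\omega_j\ge r,
\end{equation}
where the last step uses the choice of $\mathcal S_0$.

Let $\mathcal U$ be the set of urgent tasks with $h^0_\xi\le g_2$. The open tasks outside $\mathcal U$ have mass at most $1/8+1/8$. Hence \eqref{eq:exchange} yields $\sum_{\xi\in\mathcal U}\pi_\xi h_\xi\ge r/4$. On $\mathcal U$ we have
\[
\tilde p_\xi=\frac1{4\max\{g,r\}}\ge\frac1{384\,r}.
\]
By \eqref{eq:isolate}, the expected closed mass is at least $1/3072$.

\emph{Case 3: $g_1/96<r<g/96$.} Now $g=g_2$. Consider tails. By minimality of $g_2$, the urgent tasks with $h_\xi^0\ge g_2$ have mass more than $1/8$. For them, $\tilde p_\xi=1/(4h^0_\xi)$ and $h_\xi\ge h^0_\xi-r\ge h_\xi^0/2$. By \eqref{eq:isolate}, each closes with probability at least $1/16$. The expected closed mass is at least $1/128$.
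\end{IEEEproof}

Let $\Pi_s$ be the weight of the open tasks after $s$ visits if more than $b$ are open, and let $\Pi_s=0$ otherwise. Blind stragglers are independent of the current coins given the past, so Lemma~\ref{lem:drop} gives $\E\Pi_{s+1}\le(1-c)\E\Pi_s$. Every level has at most $2M$ tasks, so $\Pi_0\le2M$. If $\Pi_s>0$, then $\Pi_s>b2^{-\lceil T\rceil}\ge b2^{-T-1}$. Markov's inequality gives
\[
\Pr(\Pi_s>0)\le4K\,2^Te^{-cs}.
\]
Once $\Pi_s=0$, at most one coded visit remains. This proves statement 4). The same argument applies conditionally on everything that happened before the batch.

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}
The batch sizes are fixed in advance, and by \eqref{eq:invariant} every batch gradient is recovered exactly. The iterates of Algorithm~\ref{alg:outer} are therefore functions of the samples alone. Stragglers affect only the running time. We bound the error first and then count iterations.

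Let $\delta_a^2$ be the variance of $\nabla F_i(x;\xi)$ within partition $a$. By the law of total variance, $\sum_aw_a\delta_a^2\le\delta^2$. Hence \eqref{eq:batch} is unbiased, with variance $\sum_aw_a^2\delta_a^2/n_a\le\delta^2/B$. Write $\E_t$ for expectation given the samples of steps $1,\dots,t-1$, and put
\[
\zeta^t=\frac{\mathcal G^t-\nabla f(x^t)}\mu,\qquad\epsilon_t=\epsilon\Big(\frac nm\Big)^{Q-t}.
\]
The agents sample independently. So $\E_t\zeta^t=0$ and, by \eqref{eq:Lambda} and \eqref{eq:param},
\begin{equation}\label{eq:var}
\E_t\norm{\zeta^t}^2\le\frac{\delta^2}{\mu^2N^2}\sum_{i=1}^N\frac{\Lambda_i}{\nu_iT_tM}
=\frac{n\epsilon_t}{1+\eta}=:v_t .
\end{equation}

\begin{lemma}\label{lem:acc}
If Algorithm~\ref{alg:outer} is run to completion, its output satisfies \eqref{eq:accuracy}.
\end{lemma}
\begin{IEEEproof}
Define
\[
\varphi(x)=\frac{f(x)-f(x^*)}{\mu}-\frac12\norm{x-x^*}^2 .
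\]
This function is convex and $(\kappa-1)$-smooth, hence $\kappa$-smooth. It attains its minimum, zero, at $x^*$. Fix $t$ and put $u=z^{t-1}-x^*$ and $y=\nabla\varphi(x^t)$. Since $x^t-\mathcal G^t/\mu=x^*-y-\zeta^t$, the updates read
\begin{align*}
n(z^t-x^*)&=mu-y-\zeta^t,\\
\bar x^t-x^t&=-\frac\tau n(u+y+\zeta^t).
\end{align*}
The first identity gives
\begin{equation}\label{eq:a1}
n^2\E_t\norm{z^t-x^*}^2\le m^2\norm u^2-2m\langle y,u\rangle+\norm y^2+v_t .
\end{equation}
The second identity and smoothness give
\begin{align}
\E_t\varphi(\bar x^t)\le{}&\varphi(x^t)-\frac\tau n\langle y,u+y\rangle\notag\\
&+\frac{\kappa\tau^2}{2n^2}\big(2\norm u^2+2\norm y^2+v_t\big).\label{eq:a2}
\end{align}
Convexity and the standard inequality for smooth convex functions \cite[Theorem~2.1.5]{nesterov} give, respectively,
\begin{align*}
\varphi(x^t)&\le\varphi(\bar x^{t-1})+\langle y,x^t-\bar x^{t-1}\rangle,\\
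\varphi(x^t)&\le\langle y,x^t-x^*\rangle-\norm y^2/(2\kappa).
\end{align*}
Their combination with weights $1-\tau$ and $\tau$ is
\begin{equation}\label{eq:a3}
\varphi(x^t)\le(1-\tau)\varphi(\bar x^{t-1})+\tau\langle y,u\rangle-\frac\tau{2\kappa}\norm y^2 .
\end{equation}
Let $\lambda=2\kappa/m^2\le\eta/8$. Add $mn$ times \eqref{eq:a2} and \eqref{eq:a3} to \eqref{eq:a1}. Since $mn\tau=2m$ and $mn\kappa\tau^2/(2n^2)\le\lambda$, we obtain
\begin{align*}
&\E_t\big[n^2\norm{z^t-x^*}^2+mn\,\varphi(\bar x^t)\big]\\
&\quad\le(m^2+2\lambda)\norm u^2+m(m-1)\varphi(\bar x^{t-1})+(1+\lambda)v_t\\
&\qquad-\frac{2m}n\langle y,u\rangle+\Big(1+2\lambda-\frac{2m}n-\frac m\kappa\Big)\norm y^2 .
\end{align*}
As $m\ge4$, we have $1+2\lambda\le2m/n$. The last line is therefore at most
\[
2\norm y\norm u-\frac m\kappa\norm y^2\le\frac\kappa m\norm u^2=\frac{\lambda m}2\norm u^2 .
\]
Also $2\lambda\le\lambda m/2$ and $(m-1)n\le m^2$. For
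\[
V_t=\E\Big[\norm{z^t-x^*}^2+\frac mn\varphi(\bar x^t)\Big]
\]
it follows that $n^2V_t\le m(m+\lambda)V_{t-1}+(1+\lambda)v_t$.

We claim that $V_t\le\epsilon_t$. Since $\ln(n/m)\ge1/n$, we have $\epsilon_0\ge\kappa R^2\ge V_0$. For the induction step, use $m\epsilon_{t-1}=n\epsilon_t$, the value of $v_t$ in \eqref{eq:var}, and $(1+\lambda)/(1+\eta)\le1-\lambda$. They give
\[
n^2V_t\le n(m+\lambda)\epsilon_t+n(1-\lambda)\epsilon_t=n^2\epsilon_t .
\]
This proves the claim and the first bound in \eqref{eq:accuracy}.

Next, $\E\norm{\bar x^t-x^*}^2\le2\epsilon_t$. This follows by induction from convexity of the squared norm, because
\[
2(1-\tau)\epsilon_{t-1}+\tau\epsilon_t=2\epsilon_t\Big(\frac{m-1}m+\frac1n\Big)\le2\epsilon_t .
\]
Together with $\E\varphi(\bar x^Q)\le n\epsilon/m\le2\epsilon$, this gives the second bound in \eqref{eq:accuracy}.
\end{IEEEproof}

It remains to count iterations. Put $E=\ln(e\kappa R^2/\epsilon)$. From \eqref{eq:param},
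\begin{equation}\label{eq:sums}
N_c\sum_{t=1}^QT_t\le(1+\eta)k_\epsilon,\qquad Q\le nE\le6\sqrt{\kappa/\eta}\,E .
\end{equation}
In step $t$, Theorem~\ref{th:batch} applies to agent $i$ with $T=\nu_iT_t$, and this agent receives $\nu_i$ visits per cycle. Let $\sigma_t$ be the number of cycles in step $t$.

\emph{Case 1).} Statement 3) of Theorem~\ref{th:batch} gives
\[
\sigma_t\le(1+4\eta)T_t+CK\eta^{-2}\ln(2K/\eta).
\]
Multiply by $N_c$, sum over $t$ and apply \eqref{eq:sums}. Since $(1+\eta)(1+4\eta)\le1+9\eta$ and $\ln(2K/\eta)\le C\eta^{-1/2}\ln(2K)$, we obtain \eqref{eq:sharp}.

\emph{Case 2).} Take $\eta=1$, and for now keep the target $\epsilon$. If $T_t\le1/K$, the batch of agent $i$ has size at most $\nu_ib$, because $\Lambda_i\ge1$. Statement 2) of Theorem~\ref{th:batch} then gives $\sigma_t\le2$.

Otherwise, by statement 4), agent $i$ needs more than $s+1$ cycles with probability at most
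\[
\min\{1,4Ke^{\nu_i(T_t-cs)}\}\le4Ke^{T_t-cs},
\]
conditionally on the past. With $\Gamma=\ln(4NK)$, a union bound gives $\Pr(\sigma_t>s+1\mid\text{past})\le e^{\Gamma+T_t-cs}$ for integers $s\ge0$. Hence, in every step,
\[
Z_t=\big(c(\sigma_t-2)-T_t-\Gamma\big)_+
\]
satisfies $\Pr(Z_t>v\mid\text{past})\le e^{-v}$ for all $v\ge0$. Thus $\E[e^{Z_t/2}\mid\text{past}]\le2$, and Markov's inequality gives
\begin{equation}\label{eq:fail}
\Pr\Big(\sum_tZ_t>2Q+2E\Big)\le2^Qe^{-Q-E}\le\frac\epsilon{\kappa R^2}.
\end{equation}
Outside this event,
\[
\sum_t\sigma_t\le2Q+\frac1c\Big(2Q+2E+\sum_{t:\,T_t>1/K}(T_t+\Gamma)\Big).
\]
The $T_t$ grow by the factor $n/m\ge e^{1/n}$. So at most $n\ln(K\Gamma)+1\le3n\Gamma$ of them lie between $1/K$ and $\Gamma$, and the last sum is at most $2\sum_tT_t+3n\Gamma^2$. By \eqref{eq:sums}, the number $N_c\sum_t\sigma_t$ of iterations is then bounded as in \eqref{eq:order}.

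The algorithm can be stopped early only on the event in \eqref{eq:fail}. It then returns zero, whose squared error is at most $R^2$ and whose objective gap is at most $LR^2/2$. This adds at most $\epsilon$ and $\mu\epsilon/2$ to the two bounds of Lemma~\ref{lem:acc}. Replacing the target by $\epsilon/2$ restores \eqref{eq:accuracy} and changes only the constant in \eqref{eq:order}. This proves Theorem~\ref{th:rate}.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We place all the variance on the bottleneck and use the classical least favorable prior for a binomial mean \cite{hl}. For each agent $i$, let $A_i$ attain the maximum in \eqref{eq:Lambda}, and fix $S$ stragglers in $H(A_i)$. Given $\vartheta\in[-1,1]^N$, let a sample from any partition in $A_i$ be a sign $\xi\in\{-1,1\}$ with mean $\vartheta_i$. Let $\xi=0$ in all other partitions. With $e_1$ the first unit vector, define
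\[
F_i(x;\xi)=\frac\mu2\Big\lVert x-\frac{\delta\,\xi}{\mu\sqrt{w(A_i)}}\,e_1\Big\rVert^2 .
\]
Each $f_i$ has Hessian $\mu I$. Since $\E\xi^2=w(A_i)$ under $\mathcal D_i$, the gradient variance is at most $\delta^2$. The minimizer is
\[
x^*=\frac\delta{\mu N}\sum_{i=1}^N\sqrt{w(A_i)}\,\vartheta_i\,e_1 ,
\]
and $\norm{x^*}\le\delta/\mu\le R$. So Assumptions~\ref{as:smooth} and~\ref{as:noise} hold.

Let $T=\lceil k/N_c\rceil$. Within $k$ iterations, the answering ECNs of agent $i$ evaluate at most
\[
s_i=T\nu_i\,b\,(|H(A_i)|-S)\ge T
\]
samples from $A_i$. Each sample not seen before is a fresh sign with mean $\vartheta_i$, whichever partition of $A_i$ it comes from. Any algorithm can therefore be simulated from $s_i$ independent such signs for each $i$, together with randomness that does not depend on $\vartheta$.

Draw the numbers $(1+\vartheta_i)/2$ independently from the beta distributions with both parameters equal to $\sqrt{s_i}/2$. The posterior mean of $\vartheta_i$ is the sum of its $s_i$ signs divided by $s_i+\sqrt{s_i}$. For every value of $\vartheta_i$, this estimator has mean squared error
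\[
\frac{s_i(1-\vartheta_i^2)+s_i\vartheta_i^2}{(s_i+\sqrt{s_i})^2}=\frac1{(1+\sqrt{s_i})^2}\ge\frac{T}{s_i(1+\sqrt T)^2}.
\]
The middle expression is thus the expected posterior variance of $\vartheta_i$. The $\vartheta_i$ remain independent under the posterior, so these variances add. Averaged over the prior, every output $\hat x$ satisfies
\begin{align*}
\E\norm{\hat x-x^*}^2&\ge\frac{\delta^2}{\mu^2N^2(1+\sqrt T)^2}\sum_{i=1}^N\frac{w(A_i)}{\nu_ib(|H(A_i)|-S)}\\
&=\frac{\Lambda\delta^2}{\mu^2MN_c(1+\sqrt T)^2}.
\end{align*}
Some $\vartheta$ has risk at least this average. Finally,
\[
\sqrt{N_c}\,(1+\sqrt T)\le\sqrt{N_c}+\sqrt{k+N_c}\le\sqrt k+2\sqrt{N_c},
\]
which gives \eqref{eq:lower}.

\end{document}
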